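# The Number of Justified Swaps Needed to Achieve Extended Justified Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approval-based committee voting in which a default committee of size $k$ is already in place and is changed one member at a time. A swap is *justified* if the incoming candidate is approved by a group that is under-represented at that moment. We ask how many justified swaps are needed to reach extended justified representation (EJR) when all ballots are known and all swaps are chosen optimally. The worst-case answer is $\Theta(k^2)$. The upper bound removes a logarithmic factor from the best known one. The lower bound holds for every sequence of justified swaps in one election, which has polynomially many voters and exponentially many candidates. We also show that learning an EJR+ committee from reported violations can take $\Omega(k^2)$ rejected proposals in expectation, even with randomization. This matches the known upper bound up to a factor $O(\log k)$.

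## 1 Introduction

In approval-based committee voting, $k$ candidates are chosen on the basis of the sets of candidates that the voters approve (see [9] for a survey). A standard fairness requirement is *extended justified representation (EJR)*, due to Aziz et al. [1]. It says that a group which is large and cohesive enough to deserve $\ell$ seats contains a voter with $\ell$ representatives. Brill and Peters [4] strengthened it to EJR+.

Aziz and Huang [3] computed an EJR committee in polynomial time by making swaps that raise the score of Proportional Approval Voting (PAV). They remarked that swaps allow a default committee to be made fairer gradually. The swap constructed in their main lemma has a further appeal: it seats a candidate of a group for which EJR fails, so the change can be defended by pointing to that group. We call such swaps *justified* and ask:

> *How many justified swaps does it take to turn a default committee into one that satisfies EJR, if the swaps are chosen as well as possible?*

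This is a committee analogue of reaching a stable matching by satisfying blocking pairs [10].

There are reasons to expect the answer $k$. Any two committees are at most $k$ swaps apart. If nobody approves the default members, the greedy rule of [4] reaches EJR+ with at most $k$ justified swaps. From any default, Connor's retention algorithm [5] reaches the weaker property of proportional justified representation (PJR) with at most $k$ justified swaps.

For EJR and an arbitrary default, the analysis in [3] gives $O(nk^3\log k)$ swaps for $n$ voters. Aziz et al. [2] reduced the length of PAV local search to $O(k^2\log k)$. Connor [5] showed that this bound also holds for justified swaps, and holds in expectation when the outgoing member is drawn at random.

Existing lower bounds address other questions. Kraiczy and Elkind [8] exhibit particular long runs of PAV local search. Reaching an exact local optimum can take exponentially many improving swaps however they are chosen [7], but EJR can hold long before a local optimum is reached. Connor [5] proves $\Omega(k^{3/2})$ bounds when the ballots are hidden and an adversary chooses which violation to report. Dong et al. [6] study paths between committees that are already proportional.

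**Contributions.** We show that the answer is $\Theta(k^2)$.

- From every committee, at most $37k(k+1)$ justified swaps lead to EJR, and the same holds for EJR+ (Proposition 1).
- For every $k\ge2000$, there are an election and a default committee from which every sequence of justified swaps needs at least $\lfloor k^2/2000\rfloor$ steps to reach EJR (Proposition 2). The average seat must therefore change hands $\Omega(k)$ times. The election has $O(k^6\log k)$ voters and $2^{O(k^2\log k)}$ candidates.
- In Connor's model, where arbitrary committees may be proposed, $\Omega(k^2)$ rejections are necessary (Proposition 3). The previous lower bounds were $\Omega(k^{3/2})$ for deterministic learners and $k$ for randomized ones.

## 2 Approval-based Committee Voting and Justified Swaps

Let $N$ be a set of $n$ voters and $C$ a set of $m\ge k$ candidates. Voter $i$ approves the set $A_i\subseteq C$. A *committee* is a set of $k$ candidates. We write $q=n/k$, and $u_i(W)=|A_i\cap W|$ for $W\subseteq C$.

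**Definition 1 (Complaint).** A *complaint* against a committee $W$ is a triple $(\ell,c,S)$ with $\ell$ a positive integer, $c\in C\setminus W$ and $S\subseteq N$, such that $|S|\ge\ell q$ and every $i\in S$ has $c\in A_i$ and $u_i(W)<\ell$. It is *cohesive* if $|\bigcap_{i\in S}A_i|\ge\ell$. It is *strong* if $|S|\ge2\ell q$.

**Definition 2 (EJR and EJR+).** A committee satisfies *EJR* if there is no cohesive complaint against it. It satisfies *EJR+* if there is no complaint against it.

These agree with the definitions in [1, 4].

**Definition 3 (Justified swap).** Replacing a member of $W$ by $c$ is a *justified swap* if there is a complaint $(\ell,c,S)$ against $W$. Any member may be replaced.

Our bounds do not depend on whether complaints are required to be cohesive. The lower bound permits all complaints and asks only for EJR. For the upper bound, we declare either all complaints or only the cohesive ones to be *admissible*. We use admissible complaints only, and reach a committee with no admissible complaint.

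## 3 PAV-score and Random Swaps

Let $H(p)=\sum_{j=1}^p1/j$ and $\mathrm{PAV}(W)=\sum_iH(u_i(W))$. The *marginal contribution* of $d\in D$ is $MC(d,D)=\mathrm{PAV}(D)-\mathrm{PAV}(D\setminus\{d\})$. Marginal contributions sum to at most $n$ [1, 3]. We need this observation with weights.

**Lemma 1.** *Let $\Phi(D)=\sum_i\sum_{j=1}^{u_i(D)}f_i(j)/j$, where $f_i(0)=0$. Then*
$$\sum_{d\in D}\bigl(\Phi(D)-\Phi(D\setminus\{d\})\bigr)=\sum_if_i(u_i(D)).$$

*Proof.* A voter with $u_i(D)=u>0$ contributes $f_i(u)/u$ to exactly $u$ terms on the left. ∎

Given a complaint $(\ell,c,S)$ against $W$, a *random step* forms $D=W\cup\{c\}$ and deletes a uniformly random member of $D$, giving $W'$. It is a justified swap unless $c$ itself is deleted, in which case nothing changes. The *surplus* of the step is
$$e=MC(c,D)-q=\sum_{i:\,c\in A_i}\frac1{u_i(W)+1}-q .$$
Random deletion, and the next lemma in a slightly different form, are due to Connor [5].

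**Lemma 2.** *A random step has $e\ge0$, and $e\ge q$ if the complaint is strong. Moreover,*
$$\mathbb E[\mathrm{PAV}(W')]-\mathrm{PAV}(W)\ge e+\frac q{k+1}.$$

*Proof.* The first claims follow from $MC(c,D)\ge|S|/\ell$. By Lemma 1, the expected loss from the deletion is at most $n/(k+1)=q-q/(k+1)$. ∎

PAV-scores of committees lie between $0$ and $nH(k)$, so Lemma 2 gives the bound $O(k^2\log k)$. To remove the logarithm, we first eliminate strong complaints. We then show that further random steps keep the score, on average over a long run, at most $O(n)$ above its value at that point.

## 4 RepairPAV

**Algorithm 1 (RepairPAV).** The input is the ballots and a default committee $W$.

1. While there is a strong admissible complaint $(\ell,c,S)$ against $W$, add $c$ and delete a member of $W\cup\{c\}$ with the smallest marginal contribution. Call the resulting committee $V$.
2. Simulate a *trial*: starting from $V$, make random steps on admissible complaints until none is left or $36k(k+1)$ steps have been made.
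3. If no admissible complaint is left, output the swaps of line 1 followed by those of the trial. Otherwise discard the trial and return to line 2.

The analysis uses a second score, measured relative to $V$. Put
$$b_i=u_i(V)+1,\qquad \lambda_i(j)=\ln\max\{1,j/b_i\},\qquad \gamma(c)=\sum_{i:\,c\in A_i}\frac1{b_i},$$
and define
$$X(W)=\mathrm{PAV}(W)-\mathrm{PAV}(V),\qquad G(W)=\sum_i\sum_{j=1}^{u_i(W)}\frac{\lambda_i(j)}j+\sum_{c\in V\setminus W}\gamma(c).$$
Then $G\ge0$, $G(V)=0$ and $\sum_{c\in V}\gamma(c)\le n$.

**Lemma 3.** *A random step on an admissible complaint against any committee $W$ satisfies*
$$\mathbb E[G(W')]-G(W)\le4q+e\ln(k+1)-\frac{X(W)}{k+1}.$$

*Proof.* Let the complaint be $(\ell,c,S)$. Adding $c$ raises the first sum in $G$ by
$$\sum_{i:\,c\in A_i}\frac{\lambda_i(u_i(W)+1)}{u_i(W)+1}.$$
For $i\in S$, the coefficient $1/(u_i(W)+1)$ is at least $1/\ell\ge q/|S|$. Split off $q/|S|$ from each of these coefficients. The remaining coefficients are n-voter weights that are nonnegative and sum to $e$, and every value of $\lambda_i$ involved is at most $\ln(k+1)$. So the increase is at most $e\ln(k+1)+Y$, where
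$$Y=\frac q{|S|}\sum_{i\in S}\lambda_i(\ell).$$

If $c\in V$, then $\lambda_i(\ell)\le\ell/b_i$ gives $Y\le\gamma(c)$. This is cancelled by the drop in the second sum in $G$.

Now let $c\notin V$. For each integer $1\le j\le\ell$, fewer than $2jq$ voters of $S$ have $b_i\le j$. Otherwise these voters, with $c$, would form a strong admissible complaint against $V$. Hence, for $y\ge0$, the fraction of $S$ with $\lambda_i(\ell)>y$ is at most $2\ell e^{-y}q/|S|\le2e^{-y}$, where $e^{-y}$ denotes the exponential function. Integrating over $y$ gives $Y\le2q$.

In both cases, adding $c$ raises $G$ by at most $2q+e\ln(k+1)$.

The deletion raises the second sum by at most $n/(k+1)\le q$ in expectation. By Lemma 1 and the monotonicity of $\lambda_i$, it lowers the first sum by at least $\sum_i\lambda_i(u_i(W))/(k+1)$ in expectation. Since $H(u)-H(b_i-1)\le1+\lambda_i(u)$ for every $u\ge0$, this amount is at least
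$$\frac{X(W)-n}{k+1}\ge\frac{X(W)}{k+1}-q.$$
Adding the three estimates proves the lemma. ∎

**Proposition 1.** *From any committee, RepairPAV finds at most $37k(k+1)$ justified swaps, each based on an admissible complaint, that lead to a committee with no admissible complaint. The expected number of trials is at most $2H(k)$. If all complaints are admissible, the expected running time is polynomial.*

*Proof.* Write $H=H(k)$. By Lemmas 1 and 2, each swap in line 1 gains at least $2q-n/(k+1)>q$. So line 1 makes at most $kH\le k(k+1)$ swaps, which gives the bound on the length of the output.

Let $p$ be the probability that a trial succeeds, and suppose that $p\le1/(2H)$. Run the random steps for $\theta=36k(k+1)+1$ rounds, freezing the committee once no admissible complaint is left. Let $X_t$ be the value of $X$ after $t$ rounds. Let $a_t\in\{0,1\}$ indicate that an admissible complaint remains at that time, and let $e_t$ be the surplus of the next step. For $t<\theta$ we have $\mathbb E[a_t]\ge1-p$.

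Since $X\le nH$, Lemma 2 gives $\sum_{t<\theta}\mathbb E[a_te_t]\le nH$. It also gives, for $t<\theta$,
$$\mathbb E[a_tX_t]\ge\mathbb E[X_t]-pnH\ge\frac{t(1-p)q}{k+1}-pnH.\tag{1}$$
Since $G$ starts at $0$ and is nonnegative, summing Lemma 3 over the rounds gives
$$\sum_{t<\theta}\mathbb E[a_tX_t]\le(k+1)\bigl(4q\theta+nH\ln(k+1)\bigr).\tag{2}$$
Sum (1), compare with (2), and divide by $n\theta$:
$$\frac{(1-p)(\theta-1)}{2k(k+1)}\le8+\frac{(k+1)H\ln(k+1)}\theta+pH.$$
The left side is at least $9$. As $\ln(k+1)\le H\le2\sqrt k$, the right side is at most $8+\frac19+\frac12$. This contradiction shows that $p>1/(2H)$.

Finally, a complaint or a strong complaint can be found in polynomial time by taking the largest possible $S$ for each pair $(\ell,c)$. ∎

## 5 A Committee That Is Slow to Repair

Fix $k\ge2000$ and let $T=\lfloor k^2/2000\rfloor$. We first use finitely many weighted ballots of total weight $k$, so that the quota is $1$. At the end we sample an ordinary election from them.

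The construction is organized around a rooted tree of depth at most $T$. Each node $x$ has a *roster* $D_x$ of $k+1$ candidates, placed at positions $1,\dots,k+1$. Each edge is labelled by a position. The child's roster is obtained from the parent's by putting a new candidate at that position.

A *state* is a committee obtained by deleting one member of a roster. We will ensure that every state at depth less than $T$ violates EJR, and that a justified swap leads from it to a state at the same node or an adjacent one. *Main voters* provide the violations, and *token voters* rule out shortcuts.

### 5.1 Main voters

The main voters have total weight $k-1$. Each candidate is either *narrow*, with main support of weight $1$, or *broad*, with main support of weight $2$.

Split the main voters into $k-1$ blocks of weight $1$. The root roster has one narrow candidate for each block. It also has two broad candidates, one approved by blocks 1 and 2 and the other by blocks 3 and 4.

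In every roster, each main voter will approve at most two members, at most one of which is narrow. For a roster or state, we classify the main voters by the members they approve. We write $\mu_0,\mu_{\mathsf n},\mu_{\mathsf b},\mu_{\mathsf{nb}},\mu_{\mathsf{bb}}$ for the weights of those approving, respectively, nobody, one narrow member only, one broad member only, one of each, and two broad members.

A narrow member of a roster is *stale* if a positive weight of its main supporters also approve a broad member. A node $x$ of depth less than $T$ has one child for each stale member $d$. In that child, $d$ is replaced by a new candidate. The new candidate is defined by the following rules, where the weights refer to the state $D_x\setminus\{d\}$.

- **(a)** If $\mu_0\ge1$, it is narrow. Each voter counted in $\mu_0$ approves it with probability $1/\mu_0$.
- **(b)** If $\mu_0<1$ and $\mu_{\mathsf b}\ge8$, it is broad. Each voter counted in $\mu_{\mathsf b}$ approves it with probability $2/\mu_{\mathsf b}$.
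- **(c)** If $\mu_0<1$ and $\mu_{\mathsf b}<8$, it is broad. Each voter counted in $\mu_{\mathsf n}$ approves it with probability $2/\mu_{\mathsf n}$.

No other main voter approves it. Here probabilities are shorthand for splitting the weight of a ballot in the given proportions, independently for each edge. All weights are therefore exact.

Broad members are never replaced. A new candidate is not stale at the node where it first appears, so *the edges at any node have distinct labels*.

**Lemma 4.** *The construction is well defined, and the probabilities in (b) and (c) are at most $1/4$. Every roster has at most $k/2$ broad members and satisfies $\mu_0\le1$ and $\mu_{\mathsf b}+\mu_{\mathsf{nb}}\le22$.*

*Proof.* We use induction on the depth. At the root, $\mu_0=0$ and $\mu_{\mathsf b}+\mu_{\mathsf{nb}}=4$. Consider a state with $s\le k/2$ broad members. Counting narrow approvals, broad approvals and voters gives
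$$\mu_{\mathsf n}+\mu_{\mathsf{nb}}=k-s,\qquad\mu_{\mathsf b}+\mu_{\mathsf{nb}}+2\mu_{\mathsf{bb}}=2s,\qquad\mu_0+\mu_{\mathsf n}+\mu_{\mathsf b}+\mu_{\mathsf{nb}}+\mu_{\mathsf{bb}}=k-1.$$
It follows that
$$\mu_{\mathsf{nb}}=\mu_{\mathsf b}+2\mu_0+2.$$
When (c) applies, we therefore have $\mu_{\mathsf{nb}}<12$, $\mu_{\mathsf b}+\mu_{\mathsf{nb}}<20$ and $\mu_{\mathsf n}>k/2-12\ge8$. This bounds the probabilities.

The quantity $\mu_{\mathsf b}+\mu_{\mathsf{nb}}$ is the weight of the voters who approve exactly one broad member. Adding or deleting a narrow member does not affect it. Rule (b) lowers it by $2$ and rule (c) raises it by $2$, so it stays at most $22$.

Deleting a narrow member raises $\mu_0$ by at most $1$. Rule (a) then lowers it by $1$, and the other rules apply only if it is below $1$. So $\mu_0\le1$ in the new roster. Each rule also preserves the property that a voter approves at most two members, at most one of them narrow.

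It remains to count the broad members. Suppose that the path from the root to the new node uses rule (b) $r_b$ times and rule (c) $r_c$ times. Since $4+2r_c-2r_b\ge0$, the number of broad members is $2+r_b+r_c\le2r_c+4$.

Consider a segment of this path with $88$ uses of (c), and a narrow member that stays in the roster throughout the segment. At each use of (c), at least a $2/k$ fraction of its supporters without a broad member acquire one. By the end of the segment, it contributes at least
$$1-(1-2/k)^{88}\ge88/k$$
to $\mu_{\mathsf{nb}}\le22$. So at most $k/4$ narrow members stay throughout. More than $k/2$ were present at the start, so the segment has at least $k/4$ edges.

Thus $\lfloor r_c/88\rfloor\le4T/k\le k/500$, and $2r_c+4<0.352k+180\le k/2$. ∎

### 5.2 Token voters

Add a spare position $0$, which never holds a candidate. A token voter has either one token or two. At the root, her tokens occupy uniformly random distinct positions among $0,\dots,k+1$. She has an independent fair coin for each edge. If the edge has label $j$ and the coin shows heads, then crossing the edge exchanges her tokens, if any, between positions $j$ and $0$.

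She approves a candidate if she has a token at its position in the rosters that contain it. This is well defined, because those rosters form a subtree in which no edge is labelled by that position. At every node, the placement of her tokens is uniform and independent of the coins.

Let $\eta=1/(40k)$. The one-token voters have total weight $20\eta(k+2)$, and the two-token voters have total weight $10\eta(k+2)$. Every candidate thus has support $20\eta$ from each kind. Multiply all main weights by $1-19\eta$, and add empty ballots to bring the total weight to $k$.

Fix a node $x$ of depth less than $T$ and a position $j$. Let $W$ be the state obtained from $D_x$ by deleting position $j$. A candidate is *designated* if it occupies position $j$ at $x$, or at a neighbour joined to $x$ by an edge labelled $j$. A token is *idle* if at $x$ it is at position $j$ or $0$. A token voter approves one member of $W$ for each of her tokens that is not idle.

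**Lemma 5.** *Let $c$ be a candidate that is not designated. Given that a token is at the position of $c$ in the rosters containing $c$, it is idle with probability at most $3/4$.*

*Proof.* If $c\in W$, the probability is $0$. Otherwise $c\notin D_x$. Follow the token along the path to $x$ from the nearest node whose roster contains $c$, say at position $h$.

The first edge has label $h$. After it, the token is at $h$ or $0$ with probability $1/2$ each. If the path ends here, then $h\ne j$ because $c$ is not designated, and the token is idle with probability $1/2$.

Otherwise the next edge has a different label. After it, the nonzero probabilities are $1/2,1/4,1/4$. Every further edge replaces two probabilities by their average, which cannot increase the sum of the two largest. ∎

Let $\sigma_\ell(c)$ be the total weight of the voters who approve $c$ and fewer than $\ell$ members of $W$.

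**Lemma 6.** *(i) Some designated candidate $c$ is either narrow with $\sigma_1(c)\ge1+\eta$, or broad with $\sigma_2(c)\ge2+\eta$.*

*(ii) Every candidate $c$ that is not designated, including every member of $W$, has $\sigma_\ell(c)\le\ell-\eta$ for all $\ell\ge1$.*

*Proof.* (i) Let $d$ be the deleted member. If $d$ is stale, let $c$ be its replacement. Otherwise let $c=d$.

If $c$ is narrow, its main supporters and its one-token supporters approve nobody in $W$. So $\sigma_1(c)\ge(1-19\eta)+20\eta$. If $c$ is broad, each of its supporters approves at most one member of $W$. So $\sigma_2(c)=2(1-19\eta)+40\eta$.

(ii) Consider a token voter who approves $c$. By Lemma 5, the token responsible is idle with probability at most $3/4$. Her other token, if she has one, is uniformly distributed over the remaining $k+1$ positions. So it is idle with probability at most $2/(k+1)\le1/20$.

She counts towards $\sigma_1(c)$ only if all her tokens are idle. If she has two tokens, she counts towards $\sigma_2(c)$ only if at least one is idle. Token voters therefore contribute at most $15\eta+\eta$ to $\sigma_1(c)$, and at most $20\eta+16\eta$ to $\sigma_2(c)$.

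If $c$ is narrow, then $\sigma_1(c)\le1-19\eta+16\eta$. Its whole support has weight $1+21\eta$, which settles $\ell\ge2$.

If $c$ is broad, then $\sigma_2(c)\le2-38\eta+36\eta$. Its whole support has weight $2+2\eta$, which settles $\ell\ge3$. For $\ell=1$ we may assume that $c\notin W$, and hence that $c\notin D_x$. Broad members are never replaced, so the edge that creates $c$ is not on the path from the root to $x$. By Lemma 4, a main voter then approves $c$ with probability at most $1/4$, conditionally on her approvals in $W$. Also by Lemma 4, the main voters who approve nobody in $W$ have weight at most $1+2$. Hence $\sigma_1(c)\le3/4+16\eta\le1-\eta$. ∎

**Proposition 2.** *For every $k\ge2000$, there are an election with $O(k^6\log k)$ voters and $2^{O(k^2\log k)}$ candidates, and a committee $W_0$, such that every sequence of justified swaps from $W_0$ to an EJR committee has length at least $\lfloor k^2/2000\rfloor$.*

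*Proof.* The tree has at most $(k+2)^T$ nodes. So there are $2^{O(k^2\log k)}$ choices of $x$, $j$, $c$ and $\ell\le k$. Sample $n$ ballots independently in proportion to their weights, and give each weight $k/n$. By Hoeffding's inequality and a union bound, for some $n=O(k^6\log k)$ there is a sample in which every $\sigma_\ell(c)$ changes by less than $\eta$. Fix such a sample.

Give each broad candidate a twin with the same supporters. We regard committees that differ only by exchanging twins as the same state. Let $W_0$ be any state at the root.

Consider a state $W$ at a node $x$ of depth less than $T$. By Lemma 6(i), there is a complaint against $W$ with $\ell\in\{1,2\}$. It is cohesive, with the twin as the second common candidate if $\ell=2$. So $W$ violates EJR.

By Lemma 6(ii), a justified swap can seat only a designated candidate or its twin. Adding this candidate to $W$ gives the roster of $x$ or of a neighbour of $x$. Whichever member leaves, the result is a state at that node.

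By induction, after $t<T$ justified swaps the committee is a state at depth at most $t$, and so it violates EJR. ∎

## 6 Hidden Ballots

In Connor's model [5], a *learner* knows $N$, $C$ and $k$ but not the ballots, and proposes arbitrary committees. An *oracle* accepts a proposal that satisfies EJR+. Otherwise it returns a complaint $(\ell,c,S)$, which it may choose using the history.

Proposition 2 does not apply directly, since the learner is not restricted to swaps. However, the mechanism of Lemma 4 still works: after a small extension of broad support, most narrow candidates have to be replaced. Connor's lower bound compares total support sizes. We use a weighted count instead.

**Proposition 3.** *For every $k\ge2000$, there are $n$ and $m$ such that every learner, randomized or not, incurs at least $\frac12\lfloor k^2/2000\rfloor$ rejections in expectation for some fixed ballots and some oracle.*

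*Proof.* Let $T=\lfloor k^2/2000\rfloor$ and $n=k^3$, so that $q=k^2$. For every set of $q$ voters, create two *narrow* candidates approved by exactly that set. For every set of $2q$ voters, create two *broad* candidates in the same way. Let $M$ be the number of these candidates. Add unapproved dummies until $m=(k+1)T+2kTM$.

First suppose that the learner proposes only dummies and candidates that the oracle has already returned. The oracle maintains a set $R\subseteq N$, initially empty. In each of the first $T$ rounds, it treats the proposal $W$ as follows.

1. If $q$ voters approve nobody in $W$, it returns their complaint with $\ell=1$ and one of their narrow candidates.
2. Otherwise, if $2q$ voters in $R$ each approve at most one member of $W$, it returns their complaint with $\ell=2$. At least one of their two broad candidates is outside $W$.
3. Otherwise it *enlarges* $R$ and tries again. It adds to $R$ a set of at most $192k^2$ voters that includes at least $48k$ supporters of each narrow candidate returned so far.

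The set in step 3 exists. Include each voter independently with probability $96/k$. By Markov's inequality, the size bound fails with probability at most $1/2$. By a Chernoff bound, the other condition fails with probability at most $T\exp(-12k)<1/2$.

Call a returned narrow candidate *old* if it was returned before the latest enlargement, and *new* otherwise. We claim that if $|R|\le n/2$ and step 3 is reached, then $W$ has at least $k/4$ new members.

Give each voter price $1/2$ if she is in $R$ and price $1$ otherwise. Give each candidate the total price of its supporters. Since steps 1 and 2 fail, the members of $W$ have total price more than $n-3q$.

Every returned broad candidate has its support inside $R$, so every member has price at most $q$. An old member has price at most $q-24k$. Hence there are fewer than $3q/(24k)=k/8$ old members.

On the other hand, more than $n/2-q$ voters outside $R$ approve a member, and any such member is narrow. So there are more than $k/2-1$ narrow members, which proves the claim.

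By the claim, as long as $|R|\le n/2$, each enlargement requires at least $k/4$ rejections since the previous one, or since the start. There are thus at most $4T/k\le k/500$ enlargements, and inductively $|R|\le0.384n$. Immediately after an enlargement no candidate is new, so step 1 or step 2 applies. All of the first $T$ proposals are therefore rejected.

For a general learner, assign the candidates' names uniformly at random, and let the oracle break ties without reference to names. Call a proposal *lucky* if it contains a non-dummy that has not been returned. From the first lucky proposal on, the oracle answers in any valid way.

Until then, each name used for the first time belongs to a non-dummy with conditional probability at most $M/(m-(k+1)T)=1/(2kT)$. With probability at least $1/2$, none of the first $T$ proposals is lucky, and so all are rejected. By averaging, some fixed naming forces at least $T/2$ rejections in expectation. ∎

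## 7 Discussion

Repairing a default committee by justified swaps takes $\Theta(k^2)$ steps in the worst case. The cost comes neither from missing information nor from a poor choice of swaps, because Proposition 2 applies to a planner who knows all ballots and has unlimited computing power. Table 1 summarizes the bounds.

| Task | Previously known | This paper |
|---|---|---|
| Justified swaps to PJR, any default | at most $k$ [5] | |
| Justified swaps to EJR, default approved by nobody | at most $k$ [4] | |
| Justified swaps to EJR, any default | $k$ to $O(k^2\log k)$ [2, 5] | $\Theta(k^2)$ |
| Rejections before EJR+, deterministic learner | $\Omega(k^{3/2})$ to $O(k^2\log k)$ [5] | $\Omega(k^2)$ |
| Rejections before EJR+, randomized learner | $k$ to $O(k^2\log k)$ [5] | $\Omega(k^2)$ |

*Table 1: Worst-case bounds in terms of the committee size. Learners see the whole complaint.*

Three questions remain.

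- The election in Proposition 2 has exponentially many candidates. We do not know whether polynomially many suffice.
- The swaps of RepairPAV need not raise the PAV-score. If swaps must be both justified and improving, the answer lies between $\Omega(k^2)$ and $O(k^2\log k)$.
- The algorithms of [3] may make improving swaps that no complaint justifies, and Proposition 2 does not cover these. It is open how long a shortest sequence of improving swaps to EJR can be.
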